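# EFFICIENT ESTIMATION OF A PROBABILITY DENSITY FUNCTION WITH BOUNDED SUPPORT

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $X_1,\dots,X_n$ be a sample from a square integrable density $f$, with characteristic function $\varphi$ and empirical characteristic function $\tilde\varphi_n$. If $\hat\phi_n$ is the Fourier transform of a real estimator of $f$, write

$$Q_n\equiv\int_{-\infty}^\infty|\hat\phi_n(t)-\varphi(t)|^2\,dt,\qquad I_n^2\equiv EQ_n .$$

Watson and Leadbetter [14] found the least value $J_n^2$ of $I_n^2$ among estimators $A_n(t)\tilde\varphi_n(t)$, where the nonrandom weight $A_n$ may depend on $f$. Pickands [11] took $\lim J_n^2/I_n^2$ as the efficiency of an estimator. For $1<\alpha<\infty$ he introduced the class $C_\alpha$, defined by

$$\lim_{t\to\infty}t\,\partial\log|\varphi(t)|^2/\partial t=-\alpha .$$

He showed that on this class $J_n^2\sim R_\alpha t_n/n$, where $|\varphi(t_n)|^2=1/(n-1)$ and $R_\alpha=2\pi/(\alpha\sin(\pi/\alpha))$.

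The class and the benchmark involve only the modulus of $\varphi$. But if $f$ has bounded support then $\varphi$ is entire, and a condition on its modulus also restricts its phase. We ask what this restriction is worth. *What is the least error that one estimator can attain at all members of $C_\alpha$ having bounded support?*

Let $L$ be the length of the smallest interval carrying $f$, and let $M$ be the essential supremum of $f$. This is always finite when $\alpha>2$, since $\varphi$ is then integrable. Define

$$\lambda_n\equiv\alpha LM\,\frac{(\log\log n)^2}{\log n},\qquad n|\varphi(\tau_n)|^2=\lambda_n,\qquad K_n^2\equiv2\int_{\tau_n}^\infty|\varphi(t)|^2\,dt, \tag{1.1}$$

where $\tau_n$ is the largest solution. Since $|\varphi|^2$ is regularly varying, $\tau_n=n^{1/\alpha+o(1)}$, and Karamata's theorem gives

$$K_n^2\sim\frac{2\tau_n\lambda_n}{(\alpha-1)n}\sim\frac{\alpha\sin(\pi/\alpha)}{\pi(\alpha-1)}\,J^2_{[n/\lambda_n]} . \tag{1.2}$$

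In Section 4 we construct one estimator sequence, using no knowledge of $f$, such that

$$\limsup_{n\to\infty}I_n^2/K_n^2\le1$$

for every bounded density with bounded support and $\varphi\in C_\alpha$, $1<\alpha<\infty$. Its efficiency is therefore infinite at each of these densities. With $n$ observations it does what the best weight function needs on the order of $n\log n/(\log\log n)^2$ observations to do. In Section 5 we prove, for $\alpha>2$, that neither this rate nor its constant can be improved throughout the class.

The form of (1.1) can be explained informally. Near frequency $t$, the phase of $\varphi$ is analytic in a strip of half-width about $H=(\log t)/L$. Such phases have entropy about $(\log H)^2/(2\pi H)$ per unit of frequency. At the least favorable densities, the sample supplies information $n|\varphi(t)|^2/(2\pi M)$ per unit of frequency. The two quantities balance at $\tau_n$. Below this point $\varphi$ can be recovered almost exactly, and above it hardly at all.

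Sections 2 and 3 prepare the proofs, and Section 6 discusses earlier work. Auxiliary letters may change their meaning between sections.

**2. A family of trigonometric polynomials.** Fix $0<\eta<1/20$, and put

$$h\equiv\eta^2,\qquad\rho\equiv2\pi h,\qquad W\equiv[\eta,1-\eta].$$

Constants in $O$ and $o$ terms may depend on $\eta$. Let $e_0=1$, and for $j>0$ let $e_j(s)=\sqrt2\cos2\pi js$ and $e_{-j}(s)=\sqrt2\sin2\pi js$.

DEFINITION. For $A,\delta>0$ and $d=[A/\rho]$, let $\mathcal U(A,\delta)$ consist of the polynomials $\delta\sum_{|j|\le d}c_je_j$ whose coefficients are integers with $|c_j|\le e^{A-\rho|j|}$. Put $\mathcal U(A)\equiv\mathcal U(A,A^{-2})$.

Counting coefficients gives

$$\log\#\,\mathcal U(A,\delta)=A^2/\rho+O(A). \tag{2.1}$$

Let $\mathcal V$ be the set of differences of two members of $\mathcal U(A)$. Divide $[0,1]$ into $m=\lceil A^{3/2}\rceil$ equal closed cells. For $v\in\mathcal V$, let $S(v)$ be the union of the cells throughout which $|v'|\le A^2$. There are at most $2^m=e^{o(A^2)}$ such unions. Lebesgue measure is denoted by $|S|$.

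THEOREM 2.1. *As $A\to\infty$, the following hold uniformly in $v\in\mathcal V$ and in the union of cells $S$.*

(a) $\int_{W\setminus S(v)}e^{iv(s)}\,ds=o(1)$.

(b) *At most $\exp\{(1-|S|+o(1))A^2/\rho\}$ members of $\mathcal V$ have $S(v)=S$.*

(c) *These members can be divided into $e^{o(A^2)}$ classes, within each of which the functions $e^{iv}$ differ on $S$ by $o(1)$.*

PROOF. (a) The equation $|v'|=A^2$ has at most $4d$ roots in a period. Hence $W\setminus S(v)$ differs from $\{s\in W:|v'|>A^2\}$ by a set of measure $O(d/m)=o(1)$. The latter set consists of $O(d)$ intervals on which $v'$ is monotone. By van der Corput's lemma, each contributes $O(A^{-2})$.

(b) Write $v'=2\pi A^{-2}\sum_{0<|j|\le d}b_je_j$. The $b_j$ are integers, and they determine $v$ up to $O(e^A)$ choices of the constant term. With $g_j=e^{2(A-\rho|j|)}\ge1$, we have $|b_j|\le2d\sqrt{g_j}$.

Let $\Gamma=\operatorname{diag}(g_j)$, and let $B$ be the Gram matrix of these $e_j$ in $L_2(S)$, so that $0\le B\le I$. If $S(v)=S$ and $A$ is large, then $b^T(\Gamma^{-1}+B)b\le A^8/4$. Since $\Gamma^{-1}+B\le2I$, the unit cubes centered at these vectors $b$ lie in the ellipsoid $x^T(\Gamma^{-1}+B)x\le A^8$. Their number is therefore at most

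$$(2A^4)^{2d}\,(\det\Gamma)^{1/2}\,\det(I+B^{1/2}\Gamma B^{1/2})^{-1/2}. \tag{2.2}$$

Let $y_k$ be orthonormal eigenvectors of $B^{1/2}\Gamma B^{1/2}$, and put $w_{kj}=(B^{1/2}y_k)_j^2$. The eigenvalues are $\sum_jw_{kj}g_j$. Also $\sum_jw_{kj}\le1$ and $\sum_kw_{kj}=B_{jj}$. By concavity,

$$\log\det(I+B^{1/2}\Gamma B^{1/2})\ge\sum_jB_{jj}\log(1+g_j)\ge|S|\sum_j\log g_j ,$$

where we used $B_{jj}+B_{-j,-j}=2|S|$. So the logarithm of (2.2) is at most $(1-|S|)A^2/\rho+O(A\log A)$.

(c) The restrictions of $v'$ to $S$ lie in a ball of radius $A^2$, for the supremum norm, in a space of dimension at most $2d$. Divide this ball into $(CA^2)^{2d}$ sets of diameter at most 1. Record also $v$ modulo $2\pi$, to within $1/A$, at the left end of each cell. This makes $\exp O(A^{3/2}\log A)$ classes. Within a class, the functions $e^{iv}$ differ on $S$ by $O(1/A+1/m)$. ∎

We shall pass between periodic and nonperiodic functions by means of the window

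$$\chi_a(z)\equiv(\Lambda/\pi)^{1/2}\int_{\eta/2}^{1-\eta/2}e^{-\Lambda(z-s)^2}ds,\qquad\Lambda\equiv a/\eta^3 .$$

Let $D(x)$ be the distance from $x$ to $[\eta/2,1-\eta/2]$. The Gaussian tail bound gives

$$|\chi_a(x+iy)|\le e^{\eta a-\Lambda D(x)^2}\quad(|y|\le h),\qquad0\le1-\chi_a\le e^{-a/(4\eta)}\ \text{ on }W. \tag{2.3}$$

**3. The phase of the characteristic function.** In this section and the next, $\langle g,w\rangle=\operatorname{Re}\int_Wg\bar w\,ds$, and $\|\cdot\|$ is the corresponding norm.

THEOREM 3.1. *Let $f$ have bounded support, let $\varphi\in C_\alpha$, and let $L'>L$. Suppose that $T\to\infty$, $0<H\le(\log T)/L'$ and $\ell=H/h$. Suppose also that $\log T=O(e^a)$, $A\ge1$ and $\delta e^{A-(1+\eta)a}\to\infty$. Then some $u\in\mathcal U(A,\delta)$ satisfies*

$$\big\|\varphi(T+\ell\,\cdot)/|\varphi(T)|-e^{iu}\big\|=O\big(\delta A^{1/2}+e^{(2-1/(4\eta))a}+\ell/T\big).$$

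The proof rests on a lemma.

LEMMA 3.1. *Under these conditions, $\varphi(T+\ell s)=|\varphi(T+\ell s)|e^{i\theta(s)}$ for $0\le s\le1$, where $\theta$ is analytic and $O(\log T)$ on the rectangle $0\le\operatorname{Re}s\le1$, $|\operatorname{Im}s|\le h$.*

PROOF. The entire function $\Phi(z)=\varphi(z)\varphi(-z)$ equals $|\varphi|^2$ on the real line. It is the transform of a density on $[-L,L]$. Choose $L<L_1<L_2<L'$. Let $2\pi k$ be the transform of a smooth function equal to 1 on $[-L,L]$ and vanishing outside $[-L_1,L_1]$. Then, for every $j$,

$$\Phi'(z)=\int\Phi'(t)k(z-t)\,dt,\qquad|k(x+iy)|\le C_je^{L_1|y|}(1+|x|)^{-j}.$$

The definition of $C_\alpha$ gives $|\Phi'|\le C\Phi(T)/T$ on $[T/2,2T]$. Elsewhere $\Phi'$ is bounded, while $\Phi(T)\ge T^{-\alpha-1}$. Hence, on the rectangle $|\operatorname{Re}z-T|\le2\ell$, $|\operatorname{Im}z|\le HL'/L_2$,

$$|\Phi'(z)|\le C\Phi(T)\,T^{L_1/L_2-1}.$$

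Thus $\Phi(z)/\Phi(T)\to1$ uniformly on this rectangle, and $\varphi$ has no zero there.

The same convolution argument, applied to $\varphi$ itself, gives $|\varphi(z)|\le T^C|\varphi(T)|$ there. So $F(s)=\log\{\varphi(T+\ell s)/\varphi(T)\}$ is analytic on a fixed rectangle, vanishes at 0, and has real part at most $C\log T$. The Borel–Carathéodory inequality, transferred by a conformal map, gives $F=O(\log T)$ on the smaller rectangle in the statement. Take $\theta(s)=\arg\varphi(T)+\{F(s)-\overline{F(\bar s)}\}/2i$. ∎

PROOF OF THEOREM 3.1. Compute the Fourier coefficients of $\theta\chi_a$ on $[0,1]$ by moving the path of integration to $\operatorname{Im}s=\pm h$. By (2.3), the coefficient of $e_j$ is a sum $p_j+q_j$ of real numbers, arising from the horizontal and vertical parts of the path, with

$$|p_j|\le Ce^{(1+\eta)a-\rho|j|}\le\delta e^{A-\rho|j|},\qquad|q_j|\le Ce^{(2-1/(4\eta))a}/(1+|j|).$$

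Round each $p_j$ toward zero to a multiple of $\delta$. This defines $u\in\mathcal U(A,\delta)$, and the squares of the rounding errors sum to $O(\delta^2A)$. Finally, $\theta\chi_a-\theta=O(e^{(1-1/(4\eta))a})$ on $W$, and $|\varphi(T+\ell s)|=|\varphi(T)|(1+O(\ell/T))$. ∎

**4. The main result.**

THEOREM 4.1. *There is an estimator sequence such that $\limsup I_n^2/K_n^2\le1$ whenever $f$ is bounded, has bounded support, and $\varphi\in C_\alpha$ for some $1<\alpha<\infty$.*

We first define candidate estimators. A candidate depends on a cutoff $T$ and on positive rationals $\epsilon<1/2$, $\eta<1/20$, $\kappa$ and $c$. Put

$$a\equiv\log\log n,\qquad A\equiv(1+2\eta)a,\qquad H\equiv c\log n,\qquad\ell\equiv H/h .$$

On $[0,T/\log n]$ use $\tilde\varphi_n$. Starting from $T/\log n$, lay off consecutive blocks $T_b+\ell W$ until $T$ is covered. Beyond the last block use zero. For negative $t$ use conjugate symmetry.

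Call a block *early* if $T_b<\epsilon T$, and *late* otherwise. On an early block let $u$ range over $\mathcal U(\kappa a,e^{(2-\kappa)a})$. On a late block let it range over $\mathcal U(A)$. Write $Y(s)=\tilde\varphi_n(T_b+\ell s)$. Among the functions $w=e^{iu}$, choose $\hat w$ to maximize $\langle Y,w\rangle$. The estimate of $\varphi(T_b+\ell s)$ is

$$\hat r\,\hat w(s),\qquad\hat r\equiv\langle Y,\hat w\rangle/|W| .$$

In the next two lemmas $f$ is fixed, $T\sim(1-\epsilon)\tau_n$, and

$$\kappa\ge\alpha+3,\qquad 1-\eta<\alpha Lc<1 .$$

Also $\eta$ is sufficiently small, given $\epsilon$ and $\kappa$. All estimates are uniform over the blocks. Put $r=|\varphi(T_b)|$ and $r_*^2=MA^2/(nH)$. Then

$$\lambda_n/n\le r_*^2\le(1+6\eta)\lambda_n/n .$$

By regular variation, for large $n$ we have $r\le e^{\alpha a}r_*$ on early blocks, and

$$(1+\epsilon/2)\,r_*\le r\le C_\epsilon r_*\qquad\text{on late blocks}. \tag{4.1}$$

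Constants written $C_\epsilon$ do not depend on $\eta$. Since $T_b=n^{1/\alpha+o(1)}$, Theorem 3.1 applies. On a block of either kind it supplies an admissible $w_0=e^{iu_0}$ with

$$\|\varphi(T_b+\ell\,\cdot)-rw_0\|=o(r_*). \tag{4.2}$$

Put $Z(w)\equiv\langle Y-rw_0,w\rangle$.

LEMMA 4.1. *Let finitely many nonrandom functions $w$ be given, with weights $0\le x_w=O(a^2)$ such that $\sum e^{-x_w}\le3$. There is a random variable $\xi\ge0$, with $E\xi^2=o(r_*^2)$, such that for all these $w$*

$$|Z(w)|\le\|w\|\big(r_*A^{-1}(\rho x_w)^{1/2}+\xi\big).$$

PROOF. The quantity $\langle Y,w\rangle$ is the sample mean of $g(x)=\operatorname{Re}\int_We^{i(T_b+\ell s)x}\bar w(s)\,ds$. We have $|g|\le\|w\|$, and Parseval's identity gives $\int g^2=\pi\|w\|^2/\ell$. So the variance of $\langle Y,w\rangle$ is at most $\sigma^2\|w\|^2$, where

$$2\sigma^2=2\pi M/(n\ell)=\rho r_*^2/A^2 .$$

By Bernstein's inequality, outside an event of probability $6e^{-y}$, every such mean deviates from its expectation by at most $\|w\|\{\sigma(2x_w+2y)^{1/2}+(x_w+y)/n\}$. Integrate over $y$, and use (4.2) and $\sigma+a^2/n=o(r_*)$. ∎

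LEMMA 4.2. *The risk $E\|\hat r\hat w-\varphi(T_b+\ell\,\cdot)\|^2$ is at most $(25\kappa^2+o(1))r_*^2$ on an early block, and at most $(C_\epsilon\eta+o(1))r_*^2$ on a late block.*

PROOF. Put $D=\|\hat w-w_0\|^2/2$. By the choice of $\hat w$,

$$0\le\langle Y,\hat w-w_0\rangle=Z(\hat w-w_0)-rD. \tag{4.3}$$

On an early block, apply Lemma 4.1 to all the admissible functions $w$ and $w-w_0$, with the logarithm of the size of the family as weight. By (2.1), each such function $g$ satisfies $|Z(g)|\le\zeta\|g\|$, where $\zeta=\kappa r_*+\xi$. Then (4.3) gives $r\|\hat w-w_0\|\le2\zeta$. Also

$$(\hat r-r)\|\hat w\|^2=r\langle w_0-\hat w,\hat w\rangle+Z(\hat w),$$

so $\|(\hat r-r)\hat w\|\le3\zeta$. With (4.2), this proves the first assertion.

On a late block, $\hat w=w_0e^{i\hat v}$ for some $\hat v\in\mathcal V$. From each class in Theorem 2.1(c), with its set $S$, choose a member $v_1$ and put $w_1=w_0e^{iv_1}1_S$. We apply Lemma 4.1 with two kinds of weight.

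- The functions $w_0$ and $w_1-w_0$ receive weights $o(A^2)$.
- The function $w_0e^{iv}-w_1$, for $v$ in the class of $v_1$, receives weight $(1-|S|+o(1))A^2/\rho$.

Theorem 2.1(b) and (c) permit these choices.

Now take the class of $\hat v$, and put $p=|W\setminus S|$. Then $\|\hat w-w_1\|^2\le p+o(1)$ and $1-|S|\le p+2\eta$. By Theorem 2.1(a), $D=\int_W(1-\cos\hat v)\ge p-o(1)$. Writing $\hat w-w_0=(\hat w-w_1)+(w_1-w_0)$, we obtain

$$Z(\hat w-w_0)\le r_*\{p(p+2\eta)\}^{1/2}+o(r_*)+4\xi\le r_*D+\zeta,$$

where now $\zeta=(\eta+o(1))r_*+4\xi$. From (4.1) and (4.3) it follows that

$$D\le2\zeta/(\epsilon r_*),\qquad0\le\langle Y,\hat w-w_0\rangle\le\zeta .$$

Since $|W|(\hat r-r)=Z(w_0)+\langle Y,\hat w-w_0\rangle$, we also have $|\hat r-r|\le3\zeta$. Hence $\|\hat r\hat w-rw_0\|^2\le C_\epsilon(r_*\zeta+\zeta^2)$. Take expectations and use (4.2). ∎

PROOF OF THEOREM 4.1. For the candidate just studied, the initial interval contributes at most $2T/(n\log n)=o(K_n^2)$. Sum Lemma 4.2 over the blocks, add the tail, and use (1.2). This gives

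$$\limsup I_n^2/K_n^2\le(1-\epsilon)^{1-\alpha}+C\epsilon+C_\epsilon\eta, \tag{4.4}$$

where $C$ depends only on $\alpha$ and $\kappa$. The right side can be made arbitrarily close to 1.

It remains to choose a candidate from the data. Set aside $m=\lceil n/\log n\rceil$ observations, with empirical characteristic function $\varphi^*$. Fix an enumeration of the quadruples $(\epsilon,\eta,\kappa,c)$. From the remaining observations, construct the candidates given by the first $\lceil\log n\rceil$ quadruples and the cutoffs $T=e^{j/\log n}$, $1\le j\le\log^2n$. Select the candidate $\psi$ minimizing $\int|\psi|^2-2\int\psi\overline{\varphi^*}$.

Let $\Xi$ be the maximum of $|\int g\,\overline{(\varphi^*-\varphi)}|$ over the differences $g$ of two candidates, normalized in $L_2(\mathbb R)$. Given the candidates, each such integral has second moment at most $2\pi M/m$. Therefore

$$E\Xi^2=O(n^{-1}\log^7n)=o(K_n^2).$$

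If $x$ is the $L_2$ error of the selected candidate and $x_0$ that of any other, then $x^2\le x_0^2+2\Xi(x+x_0)$. Hence $x\le x_0+2\Xi$.

Every fixed quadruple is eventually on the list, together with a cutoff asymptotic to $(1-\epsilon)\tau_{n-m}$. Since $K_{n-m}\sim K_n$, the selected estimator satisfies (4.4) for every quadruple allowed there. ∎

**5. The lower bound.** The next theorem concerns a single prior, which does not change with $n$.

THEOREM 5.1. *Let $2<\alpha<\infty$ and $\epsilon>0$. Let $f_0$ be an infinitely differentiable density on the line whose set of positivity is a bounded interval. There is a probability measure $\Pi$ on a family of densities with the following properties.*

(a) *Each member $f$ has the same support as $f_0$, and $\sup|f-f_0|<\epsilon$. Moreover $\varphi\in C_\alpha$ and $|\varphi(t)|^2\sim C_0t^{-\alpha}$, with the same $C_0$ for all members.*

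(b) *For every estimator sequence,*

$$\lim_{n\to\infty}\int P_f\{Q_n\le(1-\epsilon)K_n^2\}\,\Pi(df)=0 .$$

*In particular, $\limsup I_n^2/K_n^2\ge1-\epsilon$ for $\Pi$-almost every $f$.*

We construct the family and then prove three lemmas. Take $\epsilon$ small, and take $\eta$ sufficiently small given $\epsilon$. Put $M_0=\max f_0$. The ratio $Q_n/K_n^2$ is unaffected by an affine change of variable. So we may suppose that $f_0>0$ on $[0,2\pi]$, that $2\pi\ge(1-\eta)L$, and that

$$f_0(x_0)\ge(1-\eta)M_0,\qquad x_0=2\pi p,$$

for some irrational $p\in(0,1)$.

Put $\nu=\alpha/2$ and $\beta=1+\eta$. Let $G(z)={}_1F_1(\nu;2\nu+\beta;2\pi iz)$, the characteristic function of $2\pi$ times a Beta$(\nu,\nu+\beta)$ variable. We use the classical asymptotics of Kummer's function and its zeros ([10], 13.7.2 and 13.9.9). As $t\to\infty$, they give

$$|G(t)|^2\sim Ct^{-\alpha},\qquad tG'(t)/G(t)\to-\nu .$$

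For $k\ge k_0$, they also give zeros of $G$ at $\bar z_k$ and $-z_k$, where

$$z_k=x_k+iy_k=k+iH(k)+c+O(k^{-1}\log k),\qquad H(t)\equiv\frac{\beta}{2\pi}\log t. \tag{5.1}$$

Here $c$ is a complex constant, and we take $k_0$ so large that $x_k,y_k\ge1$. For real $t$,

$$\frac{(t-z_k)(t+\bar z_k)}{(t-\bar z_k)(t+z_k)}=e^{i\omega_k(t)},\qquad\omega_k(t)\equiv2\arctan\frac{t-x_k}{y_k}+2\arctan\frac{t+x_k}{y_k}.$$

Multiplying $G$ by this factor reflects two zeros across the real axis.

To decide which zeros to reflect, take $T_1$ large and define

$$H_b=H(T_b),\quad\ell_b=H_b/h,\quad T_{b+1}=T_b+\ell_b,\quad a_b=\log\log T_b,\quad s_b=(t-T_b)/\ell_b .$$

Let $u=(u_b)$, where the $u_b$ are independent and $u_b$ is uniform on $\mathcal U((1-3\eta)a_b)$. All estimates below are uniform in $u$.

Let $\mathcal P_y(x)=y/\{\pi(x^2+y^2)\}$ be the Poisson kernel, and put

$$\theta_b(t)=(\chi_{a_b}u_b)(s_b),\qquad\psi_b^\circ(t)=\theta_b(t+iH_b)+\theta_b(t-iH_b)-\mathcal P_{H_b}*\theta_b(t).$$

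Taking Fourier transforms shows that $\mathcal P_{H_b}*\psi_b^\circ=\theta_b$. Let $\psi_b(t)$ be $\psi_b^\circ(t)$ times a fixed smooth cutoff function of $t/T_b$, equal to 1 on $[3/4,3/2]$ and supported in $[1/2,2]$. Put $\psi=\sum\psi_b$.

On the strip $|\operatorname{Im}s|\le h$, both $u_b$ and $u_b'$ are $O(e^{(1-3\eta)a_b})$. On the same strip, $\chi_{a_b}$ and its derivative are $O(a_b^{1/2}e^{\eta a_b}/(1+|s|^2))$. Since $e^{a_b}\asymp\ell_b$, for real $t$ we get

$$|\theta_b|+|\psi_b^\circ|+|\psi_b|+\ell_b|\psi_b'|\le C\ell_b^{1-\eta}/(1+s_b^2). \tag{5.2}$$

Thus $\psi=O((\log t)^{1-\eta})$ and $\psi'=O((\log t)^{-\eta})$. If $T_1$ is large enough, $\psi$ vanishes up to $k_0$ and $|\psi'|<2\pi\min(p,1-p)$ everywhere. Then

$$N_k\equiv[\,pk+\psi(k)/2\pi\,],\qquad\sigma_k\equiv N_k-N_{k-1}\in\{0,1\}.$$

Finally define

$$\Omega_u\equiv\sum_{k\ge k_0}\sigma_k\omega_k,\qquad G_u\equiv Ge^{i\Omega_u}.$$

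The series converges locally uniformly, together with its derivative. Let $\Omega^0$ be the sum obtained when $\psi$ is replaced by zero.

LEMMA 5.1. *The function $G_u$ is the transform of a real function $g_u$, supported in $[0,2\pi]$, with integral 1. For small $\gamma>0$, the functions $f_u=(1-\gamma)f_0+\gamma g_u$ are equicontinuous densities. They satisfy $|f_u-f_0|\le\eta M_0$, are uniformly bounded below on $[0,2\pi]$, and have property* (a).

PROOF. The product of $G$ with finitely many of the rational factors is entire, and each factor tends to 1 at infinity. By the Paley–Wiener theorem, the product is the transform of a function on $[0,2\pi]$. All these products have the same integrable modulus $|G|$ on the line, so we may pass to the limit. The same domination makes the $g_u$ uniformly bounded and equicontinuous. Since $\Omega_u$ is odd, $g_u$ is real and has integral 1.

The transform $\varphi_0$ of $f_0$ decreases faster than every power, as does its derivative, while $G_u$ and $G_u'$ are bounded. Therefore $|\varphi|^2-\gamma^2|G|^2$ and its derivative decrease faster than every power. The assertions follow. ∎

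Let $\Pi$ be the law of $f_u$.

LEMMA 5.2. *As $t\to\infty$, $\Omega_u'(t)\to x_0$. If $T_b\le t<T_{b+1}$, then*

$$\Omega_u(t)=\Omega^0(t)+\theta_b(t)+o(1).$$

*If also $s_b\in W$, then $\theta_b(t)=u_b(s_b)+o(1)$.*

PROOF. Write $H=H(t)$, and call $k$ *near* if $|k-t|\le t/2$. For near $k$ and $0\le s\le1$, (5.1) gives

$$\mathcal P_{y_k}(t-x_k-s)=\mathcal P_H(t-k)\{1+O(1/H)\}. \tag{5.3}$$

The weights $\mathcal P_H(t-k)$, for near $k$, have sum $1+o(1)$ and total variation $O(1/H)$. So, up to $o(1)$, a bounded sequence can be replaced in a weighted sum by its moving averages of any fixed length.

We have $\Omega_u'(t)=2\pi\sum\sigma_k\{\mathcal P_{y_k}(t-x_k)+\mathcal P_{y_k}(t+x_k)\}$. The terms containing $t+x_k$, and those with $k$ not near, total $O(t^{-1}\log t)$. The moving averages of $\sigma_k$ of length $m$ equal $p+O(1/m)+o(1)$. Hence $\Omega_u'\to2\pi p=x_0$.

Put $D_k=N_k-[pk]$, which is $O((\log k)^{1-\eta})$. Summation by parts gives

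$$\Omega_u-\Omega^0=\sum D_k(\omega_k-\omega_{k+1}).$$

As a function of the zero $z$, the angle $\omega$ has gradient of length $4t/|t^2-z^2|$. By (5.1), replacing $z_{k+1}$ by $z_k+1$ in each difference therefore costs at most

$$C\sum_k\frac{\log^2k}{k}\cdot\frac{t}{(t+k)(1+|t-k|)}=O(t^{-1}\log^3t).$$

After this replacement, the difference is $2\pi\int_0^1\{\mathcal P_{y_k}(t-x_k-s)-\mathcal P_{y_k}(t+x_k+s)\}\,ds$. The terms discarded before now total $O(t^{-1}\log^2t)$. By (5.3),

$$\Omega_u(t)-\Omega^0(t)=\sum_{k\text{ near}}2\pi D_k\,\mathcal P_H(t-k)+o(1).$$

Now $D_k-\psi(k)/2\pi$ is the difference of the fractional parts of $pk$ and $pk+\psi(k)/2\pi$. Since $\psi'\to0$, Weyl's equidistribution theorem shows that long moving averages of both fractional parts are arbitrarily close to $1/2$ for large $k$. Consequently

$$\Omega_u(t)-\Omega^0(t)=\mathcal P_H*\psi(t)+o(1).$$

We evaluate this convolution by (5.2). Consider first the indices $j$ with $t/2\le T_j\le2t$. Replacing $\psi_j$ by $\psi_j^\circ$ costs $O(t^{-1}\log^3t)$ in all. Replacing $H$ by $H_j=H+O(1)$ then costs $O(H^{-1})\,\mathcal P_H*\sum_j|\psi_j^\circ|=O(H^{-\eta})$. For the other indices,

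$$|\theta_j(t)|+\mathcal P_H*|\psi_j|(t)\le C\ell_j^2(H+\ell_j)/(t-T_j)^2,$$

and these bounds sum to $o(1)$. Thus $\mathcal P_H*\psi(t)=\sum_j\theta_j(t)+o(1)$. By (2.3), the terms with $j\ne b$ total $o(1)$. The last assertion also follows from (2.3). ∎

For the rest of this section, define $\lambda_n$, $\tau_n$ and $K_n^2$ by (1.1) with $M_0$ in place of $M$ and $C_0t^{-\alpha}$ in place of $|\varphi|^2$. Uniformly over the family, the true $K_n^2$ is at most $1+\eta+o(1)$ times this one.

Choose block endpoints $T\sim(1+\epsilon)\tau_n$ and $T'\sim\tau_n/\epsilon$, and call $[T,T']$ the *band*. Now let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real inner product of $L_2(0,\infty)$. Put

$$Y_u\equiv\gamma G_u1_{[T,T']},\qquad V\equiv\|Y_u\|^2,\qquad\mathcal E\equiv nV .$$

The number $V$ does not depend on $u$, and

$$2V\sim\{(1+\epsilon)^{1-\alpha}-\epsilon^{\alpha-1}\}K_n^2,\qquad\mathcal E\asymp\tau_n\lambda_n. \tag{5.4}$$

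We shall give the statistician some extra information. First reveal every $u_b$ outside the band. By Lemma 5.2, the remaining $u_b$ then change $\Omega_u(t)$ by only $o(1)$ at points $t\ge T/4$ outside the band.

At smaller $t$, they act only through $\sum\sigma_k\omega_k(t)$, summed over $T/2\le k\le2T'+1$. This function is analytic and $O(T)$ on the disc $|t|\le T/3$. Reveal its first $O(\log n)$ Taylor coefficients, in the variable $3t/T$, to within $n^{-2}$. This determines it to within $n^{-1}$ on $[0,T/4]$.

The second disclosure divides the parameters into $\exp O(\log^2n)$ groups. Those with conditional probability below $e^{-\sqrt{\mathcal E}}$ have total probability $o(1)$. Let $\mathcal G$ be any other group, with its conditional prior $\pi_{\mathcal G}$.

LEMMA 5.3. *Draw $u$ from $\pi_{\mathcal G}$, draw the sample from $f_u$, and draw $u'$ from the posterior distribution. Then, uniformly in the information revealed,*

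$$P\{\langle Y_u,Y_{u'}\rangle>\epsilon V\}\to0 .$$

PROOF. *A reference density.* For $Y$ supported in the band, put $\check Y(x)=\pi^{-1}\operatorname{Re}\int Y(t)e^{-itx}dt$. Then $\int\check Y\check Y_1=\pi^{-1}\langle Y,Y_1\rangle$. If $|Y|\le|Y_u|$, then $\sup|\check Y|\to0$, because $G$ is integrable.

Lemma 5.2 gives $G_u'/G_u\to ix_0$. So translating $Y_u(t)e^{-ix_0t}$ by at most 1 changes it by $o(V^{1/2})$ in norm. By Plancherel's theorem, for each fixed $\delta>0$,

$$\int_{|x-x_0|>\delta}\check Y_u^2\,dx=o(V). \tag{5.5}$$

Fix $u^*\in\mathcal G$. Let $\bar y$ be the mean of $\check Y_{u^*}$ on $[0,2\pi]$, which is $o(V^{1/2})$ by (5.5). Put

$$q\equiv f_{u^*}-(\check Y_{u^*}-\bar y)1_{[0,2\pi]},\qquad q_0\equiv f_{u^*}(x_0)\ge(1-2\eta)M_0 .$$

For large $n$, $q$ is a density bounded below on $[0,2\pi]$, and it agrees with every $f_u$ outside that interval. For $u\in\mathcal G$, the choice of the groups and (5.5) give

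$$\sup|f_u-q|\to0,\qquad\int(f_u-q-\check Y_u)^2=o(V). \tag{5.6}$$

Put $r_u=(f_u-q)/q$ on $[0,2\pi]$ and $r_u=0$ elsewhere. Let $\mathcal L_u=\prod_j\{1+r_u(X_j)\}$ and $\bar{\mathcal L}=\sum\pi_{\mathcal G}(u)\mathcal L_u$. The posterior probability of $u'$ is $\pi_{\mathcal G}(u')\mathcal L_{u'}/\bar{\mathcal L}$. Since $\bar{\mathcal L}$ is the likelihood ratio of the marginal law of the sample with respect to $q^{\otimes n}$,

$$P\{\bar{\mathcal L}\le e^{-\sqrt{\mathcal E}}\}\le e^{-\sqrt{\mathcal E}}. \tag{5.7}$$

*Patterns.* Fix the true value $u$. The *pattern* of $u'$ is the list of sets $S_b=S(u'_b-u_b)$ for the blocks in the band. The number of these blocks is of order $\mathcal E/(\log\log n)^2$, so there are $e^{o(\mathcal E)}$ patterns. Given a pattern, let $\Sigma$ consist of the points of the band whose block coordinate $s_b$ lies in $S_b$ or outside $W$.

Theorem 2.1(a) and Lemma 5.2 show that

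$$\langle Y_u,Y_{u'}\rangle=\langle Y_u1_\Sigma,Y_{u'}\rangle+o(V). \tag{5.8}$$

By (2.1) and Theorem 2.1(b), the $\pi_{\mathcal G}$-probability of a pattern is at most

$$\exp\{-\mu(|\Sigma|-2\eta T')+o(\mathcal E)\},\qquad\mu\equiv\frac{(1-3\eta)^2}{\beta}\cdot\frac{\lambda_n}{LM_0}. \tag{5.9}$$

Here we used $((1-3\eta)a_b)^2/(\rho\ell_b)\sim\mu$ and $\sum\ell_b|S_b|\ge|\Sigma|-2\eta T'$.

*The likelihood within a pattern.* Let $\zeta=(Y_u1_\Sigma)^\vee/q_0$. On the band, $n|Y_u|^2\le\{(1+\epsilon)^{-\alpha}+o(1)\}\lambda_n$. For $\eta$ small enough, it follows that

$$\frac n2\int f_u\zeta^2\le\frac{(1+\eta)M_0}{2\pi q_0^2}\,n\int_\Sigma|Y_u|^2\le(1-\epsilon)\mu|\Sigma|. \tag{5.10}$$

Let $u'$ have the given pattern. From (5.5), (5.6) and equicontinuity,

$$\int f_ur_{u'}=\frac{\langle Y_u,Y_{u'}\rangle}{\pi q_0}+o(V),\qquad\int f_ur_{u'}\zeta=\frac{\langle Y_u1_\Sigma,Y_{u'}\rangle}{\pi q_0}+o(V).$$

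By (5.8), these two integrals differ by $o(V)$. Both $\zeta$ and $r_{u'}$ tend uniformly to zero and have squared $L_2$ norms $O(V)$. Expanding the exponential therefore gives

$$\int f_u(1+r_{u'})e^{-\zeta}=1-\int f_u\zeta+\tfrac12\int f_u\zeta^2+o(V). \tag{5.11}$$

Let $F$ be the event that $\sum_j\zeta(X_j)\le n\int f_u\zeta+\eta\mathcal E$ for every pattern. By Bernstein's inequality, each pattern fails with probability at most $e^{-c_1\mathcal E}$, for some $c_1>0$ independent of $n$. Hence $P_u(F)\to1$. Raising (5.11) to the $n$th power and using (5.10), we find

$$E_u(\mathcal L_{u'};F)\le\exp\{(1-\epsilon)\mu|\Sigma|+\eta\mathcal E+o(\mathcal E)\}.$$

Combined with (5.9), this bounds the contribution of one pattern to $E_u(\bar{\mathcal L};F)$ by

$$\exp\{-\epsilon\mu|\Sigma|+2\eta\mu T'+\eta\mathcal E+o(\mathcal E)\}. \tag{5.12}$$

If $\langle Y_u,Y_{u'}\rangle>\epsilon V$, then (5.8) forces $\lambda_n|\Sigma|\ge(\epsilon-o(1))\mathcal E$. The ratios $\mu/\lambda_n$ and $\mu T'/\mathcal E$ are bounded above and below independently of $\eta$. So, for small $\eta$, (5.12) is at most $e^{-c_2\mathcal E}$ for all such patterns, with $c_2>0$. Sum over the patterns, apply Markov's inequality, and use (5.7). ∎

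PROOF OF THEOREM 5.1. Given an estimator, put $\hat Y=\{\hat\phi_n-(1-\gamma)\varphi_0\}1_{[T,T']}$, so that $Q_n\ge2\|\hat Y-Y_u\|^2$. Let $\mathcal A$ be the set of $u\in\mathcal G$ with $\|\hat Y-Y_u\|^2\le(1-2\epsilon)V$, and let $\varpi$ be its posterior probability. For $u\in\mathcal A$ we have $\hat Y\ne0$ and

$$2\langle Y_u,\hat Y\rangle\ge2\epsilon V+\|\hat Y\|^2\ge2(2\epsilon V)^{1/2}\|\hat Y\| .$$

Thus the posterior mean of $Y_u$, given $\mathcal A$, has squared norm at least $2\epsilon V$. Two independent draws from this conditional law have mean inner product at least $2\epsilon V$. Their inner product never exceeds $V$, so it exceeds $\epsilon V$ with probability at least $\epsilon$.

Given the sample, $u$ and $u'$ are independent draws from the posterior. Hence

$$\epsilon E\varpi^2\le P\{\langle Y_u,Y_{u'}\rangle>\epsilon V\}\to0 .$$

It follows that $Q_n>2(1-2\epsilon)V$ with probability tending to 1. By (5.4), this is (b) with $\epsilon$ replaced by a quantity that tends to zero with $\epsilon$. That suffices, since $\epsilon$ was arbitrary. The final assertion follows on passing to a subsequence along which the integrand in (b) tends to zero almost everywhere. ∎

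**6. Discussion.** Pickands regarded the difference between $C_\alpha$ and the algebraic class of [14], defined by $|\varphi|^2\sim Ct^{-\alpha}$, as of little practical consequence. For densities with bounded support, it changes the attainable rate. Without the condition on the derivative, no prescribed gain over $J_n^2$ can be guaranteed.

THEOREM 6.1. *Let $\alpha>2$ and $0<\delta_n\to0$. For every estimator sequence there is a density with bounded support and $|\varphi|^2\sim Ct^{-\alpha}$ such that $I_n^2\ge\delta_nJ_n^2$ infinitely often.*

PROOF. We may suppose that $\delta_n\ge1/\log n$. Start from a rescaled Beta$(\alpha/2,\alpha/2+2)$ density that is bounded below on $[-2\pi,2\pi]$. Let $g$ be smooth, even and supported in that interval, with $\sum_lg^2(x+2\pi l)=1$. The functions $g(x)\sin kx$, $k\ge1$, are orthogonal, with equal norms and integral zero.

Take a rapidly increasing sequence $n_j$, put $m_j=\lceil\delta_{n_j}^{1/2}n_j^{1/\alpha}\rceil$, and add

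$$\sum_j\ \sum_{m_j\le k<2m_j}\pm\,n_j^{-1/2}g(x)\sin kx .$$

The coefficients are $o(k^{-\alpha/2})$. So, if $n_1$ is large, every choice of signs gives a density of the required kind, with $J_n^2=O(n^{1/\alpha-1})$.

Changing one sign in the $j$th group moves the density by $O(1/n_j)$ in $\chi^2$ divergence. With independent random signs, any estimator based on $n_j$ observations therefore misclassifies an expected fraction of that group which is bounded away from zero. By the reverse Fatou lemma, some fixed choice of signs has this property for infinitely many $j$. For these $j$, $I_{n_j}^2\ge cm_j/n_j\ge c'\delta_{n_j}^{1/2}J_{n_j}^2$. ∎

The closest earlier results compare an estimator with a linear one. Cline [3] studied optimal kernels under regular variation. Efromovich [6] and Rigollet [12] proved sharp oracle inequalities for data-driven weights. Their linear benchmarks cannot fall below $J_n^2$, whereas $K_n^2/J_n^2\to0$.

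Wavelet thresholding [5] does much better than $K_n^2$ at special members of the class, such as Beta densities. Theorem 5.1 shows that, for $\alpha>2$, no method does so at all members. Brown, Low and Zhao [2] showed that a nonparametric minimax bound can often be beaten at every fixed parameter. This is the reason for using one prior for all sample sizes.

Several devices are borrowed. The order of (2.1) is that of the Kolmogorov–Tikhomirov entropy of functions analytic in a strip [7]. Reflection of zeros is the classical ambiguity of phase retrieval [1, 13]. The rule defining $\sigma_k$ is first order sigma-delta quantization [4]. Selection by a reserved sample is standard, and Theorem 6.1 is the usual hypercube argument.

The abrupt change at $\tau_n$ is an instance of the threshold effect in frequency modulation [8], and of the all-or-nothing phenomenon studied by Niles-Weed and Zadik [9]. Their sufficient condition is for Gaussian models and needs a stronger bound on overlaps than the linear one in (5.9). Lemma 5.3 is therefore proved directly, although it is related to their conditioning argument.

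Two limitations remain. The lower bound is proved only for $\alpha>2$, because it uses the integrability of $G$; whether Theorem 4.1 is sharp for $1<\alpha\le2$ is left open. Also, $\lambda_n$ tends to zero very slowly, and no advantage is claimed at ordinary sample sizes.
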